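# A Quasi-Polynomial-Time Approximation Scheme for Multi-Server Non-Preemptive Scheduling of Jobs with Decaying Value and Arbitrary Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Master, Chan, and Bambos (2016) studied non-preemptive scheduling of jobs with random service times and decaying values. Their guarantees for myopic rules weaken without limit as the jobs become more heterogeneous. For every fixed $\epsilon>0$, we give a randomized policy that earns a $1-\epsilon$ fraction of the optimal adaptive reward. It runs in quasi-polynomial time when the distributions and value functions are tabulated slot by slot. It allows any number of identical servers, arbitrary independent service times, and arbitrary non-increasing values, and it uses no extra speed, servers, or time. The guarantee persists when jobs arrive in known waves and deteriorate independently at random, provided that these events occur at polylogarithmically many fixed review times. It also covers continuously observed, independent lifetimes that are geometric or Weibull with bounded shape.

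## 1. Introduction

After a mass casualty incident, a hospital must assign a few operating rooms to many patients. Procedure lengths are uncertain, procedures cannot be interrupted, and the benefit of treatment falls while a patient waits. Master et al. (2016) model this with $J$ jobs on $N$ servers, where job $j$ has a random service time $\sigma_j$ and an arbitrary non-increasing value function. They prove that exact optimization is NP-hard and then analyze three myopic rules. For instance, their rate greedy rule is within a factor $2+\mathbb E[\max_j\sigma_j]/\min_j\mathbb E[\sigma_j]$ of optimal. They name arrivals and random decay as open directions.

This leaves the underlying question unanswered: how much of the optimal reward can be obtained without solving an exponentially large dynamic program? We show that almost all of it can. We obtain a $1-\epsilon$ fraction in quasi-polynomial time, for tabulated input, in three settings:

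1. **The original model**, with no condition on the service time distributions or the number of servers.
2. **Arrivals and random decay**, when arrivals are known in advance, jobs deteriorate independently, and both happen at polylogarithmically many fixed review times.
3. **Random lifetimes** that are independent, continuously observed, and satisfy a growth condition met by geometric laws and Weibull laws of bounded shape.

The result concerns computational complexity. The exponent in the running time is far too large for practical use.

Two obstacles arise when several servers handle highly variable jobs. First, a scheduler that wants to work in batches must get slightly ahead of the optimal schedule. It then cannot know whether a long job on another server would have finished in that schedule. We overcome this with a recursion on the number of available servers.

Second, when one job in a batch turns out to be long, its identity tells the other servers how long it may remain. A batch therefore cannot be summarized by a few statistics. We use a linear program over random samples from the batches, and round it by comparing what these samples reveal as they arrive with what they reveal in hindsight.

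After a literature review, Section 2 gives the model and preliminary results. Section 3 presents the scheme, and Section 4 concludes. The appendices contain the proofs.

### 1.1. Literature Review

The model and the rate greedy bound first appear in Chan and Bambos (2009). Like those authors and Master et al. (2016), we let one policy imitate another by idling through simulated jobs.

With one server and a common deadline, the problem is the stochastic knapsack problem of Dean et al. (2008). The best published ratio without extra capacity is about 2 (Bhalgat 2011, Ma 2018); see Barak and Talgam-Cohen (2026) for a recent account. The schemes of Bhalgat et al. (2011) and Li and Yuan (2013) enlarge the capacity. Their block-adaptive policies, developed further by Fu et al. (2018), are the model for our batches. Our treatment of many servers is a standard use of a time-indexed relaxation, as in Gupta et al. (2011) and Ma (2018).

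Several related problems have quasi-polynomial schemes. Faenza et al. (2020) treat one server with deterministic service times, which may be written in binary. Segev (2024) treats one server with unit service times and geometric lifetimes. Hwang (2026) treats total completion time for Bernoulli jobs. For one server with general lifetimes and service times, Xu et al. (2024) obtain a fraction $\frac12(1-1/e)$. Random lifetimes are a standard triage model (Argon et al. 2008), and the half-hourly health scores of Sacco et al. (2005) motivate our review times.

Our rounding builds on correlation rounding (Barak et al. 2011, Raghavendra and Tan 2012). To use it over many decision stages, we adapt the relation between causal and non-causal estimation of Guo et al. (2008). We also use shifting (Hochbaum and Maass 1985) and multistage sample averages (Swamy and Shmoys 2012).

## 2. Model Formulation

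### 2.1. System Dynamics

Time is slotted. There are $N$ identical servers and $J$ jobs with independent service times $\sigma_j\in\{1,2,\dots\}$ of known laws. Service is non-preemptive, and $\sigma_j$ is learned only by watching the job run. Completing job $j$ at time $u$ earns $v_j(u)\ge0$, where $v_j$ is non-increasing and vanishes after a horizon $T$. Starting the job at time $t$ is therefore worth
$$r_j(t)=\mathbb E[v_j(t+\sigma_j)].$$
Policies are non-anticipating and may idle and randomize. Let $V^*$ be the optimal expected reward. If values never vanish but service times are bounded, one may take $T$ to be $J$ times the bound.

We extend this model with fixed **review times** $0=t_0<t_1<\dots<t_R<t_{R+1}=T$. **Phase** $i$ is $[t_i,t_{i+1})$. Each job is released at a known review time in a known state. At later reviews its state moves according to a finite Markov chain and is observed. The chains are independent of each other and of the service times.

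The state determines the value function, and transitions can only lower this function pointwise. A job is paid according to the function in force when it starts. Thus $r_j(t)$ is non-increasing after release along every **scenario**, meaning every realization of the chains. We use only this property of $r_j$, so service times may be truncated at $T$ once $r_j$ is computed. The case $R=0$ is the model of Master et al. (2016).

All laws and value functions are given as tables of rationals over the $T$ slots. Let $S\ge\max\{J,T,8\}$ be the input length. From now on, *polylogarithmic* means at most $(R+\log S)^{c}$, and *quasi-polynomial* means exponential in such a quantity. The constant $c$ and those in $O(\cdot)$ may depend on $\epsilon$. We assume that $1/\epsilon\ge10$ is an integer and that coins of rational bias are available.

### 2.2. Preliminary Mathematical Results

The first result handles systems with many servers and estimates $V^*$.

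**Proposition 1.** *In polynomial time one can compute a number $\bar V\in[2V^*,8V^*]$ and a policy with expected reward at least $(1-\epsilon)(1-1/(\epsilon^2N))V^*$.*

The second simplifies the rewards and service times. Call the support points of $\sigma_j$ its **checkpoints**, and put $C=\epsilon^{-1/\epsilon}$.

**Proposition 2.** *In polynomial time one can construct a random* normalized instance, *in which several jobs may share a chain, with the following properties.*

1. *Each job has a weight $w_j>0$, and $r_j(t)\in\{0\}\cup[w_j/C,w_j]$. Jobs sharing a chain have total weight at most $\bar V$.*
2. *$\mathbb P(\sigma_j=c\mid\sigma_j\ge c)\ge\epsilon$ at every checkpoint $c$.*
3. *Its optimal value $V^\circ$ satisfies $\mathbb E V^\circ\ge(1-\epsilon)^2V^*$. Every policy for it can be executed in the original instance while retaining a $1-\epsilon$ fraction of its reward. In particular, $V^\circ\le\bar V$.*

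In the normalized instance, let $U_i$ be the optimal reward from starts in phase $i$ alone, when all servers and all released jobs are available at $t_i$. This is a function of the states at review $i$. Put $U=\sum_iU_i$. Given the scenario, the expected reward that any policy can still collect, after any history, is at most $U$.

**Lemma 1.** *$\mathbb EU\le(R+1)\bar V$ and $\mathbb EU^2\le2(R+1)^2\bar V^2$.*

## 3. The Scheme and Its Performance Guarantees

**Theorem 1.** *For every $\epsilon>0$ there is a constant $c(\epsilon)$ and a randomized algorithm with the following guarantee. On every instance of Section 2.1, it executes a policy with expected reward at least $(1-\epsilon)V^*$, using total computation time $\exp((R+\log S)^{c(\epsilon)})$.*

Taking $R=0$ gives a scheme for the original model. Review times also let us approximate continuous observation.

**Corollary 1.** *Add independent lifetimes $\tau_j\ge1$ to the model with $R=0$. Deaths are observed as they occur, and job $j$ can start at $t$ only if $\tau_j>t$. Put $H_j(t)=-\ln\mathbb P(\tau_j>t)$, and suppose that $H_j(t)/t^k$ is non-increasing on $t\ge1$ for some $k\ge1$ and all $j$. Then a $1-\epsilon$ fraction of the optimum is attainable in time $\exp((k\log S)^{c'(\epsilon)})$.*

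The condition holds for geometric lifetimes with $k=1$ and for Weibull lifetimes of shape at most $k$.

In the rest of this section, $N<\epsilon^{-3}$, the instance is normalized, and $J$ counts its jobs.

### 3.1. The Batch Process

We define an auxiliary decision process with few moves. Fix the constants
$$q=\epsilon^{2N+1},\qquad \kappa=\frac{q}{10(N+1)},\qquad \zeta=\frac{\epsilon\kappa}{28N},\qquad K=\Big\lceil\frac{144N}{\epsilon^2\kappa}\Big\rceil.$$
Let $\Lambda$ be a large polylogarithmic integer, specified in Appendix C. Put $\gamma_k=\Lambda^{-4^k}$ and $\ell_0=1/\gamma_{K+1}$.

The process has an integer clock $\tau$. Each server is free or **engaged** with a triple $(j,s,c)$: a job, its nominal start time, and its next checkpoint. A job that has engaged a server is **named**.

There may also be an open **period**, with integer parameters $\ell\in[\ell_0,T]$ and $k\in[1,K]$. These determine
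$$g=\lfloor\kappa\ell\rfloor,\qquad\theta=\gamma_k\ell,\qquad\theta'=\gamma_k^4\ell,\qquad\delta=\gamma_k^2.$$
Here $g$ is a time reserve, and a job is **long** if $\sigma_j>\theta$. Write
$$h_j=\mathbb P(\sigma_j>\theta),\quad f_j=\mathbb E[\sigma_j\mathbf 1_{\{\sigma_j\le\theta'\}}],\quad u_j=\mathbb E[\min(\sigma_j,\theta)\mathbf 1_{\{\sigma_j>\theta'\}}],\quad\mu_j=f_j+u_j.$$

Each move includes a vector $x=(x_{jn})\ge0$, supported on released, unnamed jobs $j$ and free servers $n$, with $x_j:=\sum_nx_{jn}\le1$. The first three kinds of move have $x=0$.

- **Wait.** Advance the clock by any amount, possibly zero.
- **Open or close a period.** Opening advances the clock by $g$ and provides a budget $\epsilon g$.
- **Query** a server engaged with $(j,s,c)$. This requires $\tau\ge s+c$. If the server was engaged before the currently open period, it requires $\tau\ge s+c+g$. The server becomes free with probability $\mathbb P(\sigma_j=c\mid\sigma_j\ge c)$. Otherwise $c$ advances to the next checkpoint.
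- **Single $(j,n)$.** Here $x$ is the unit vector at $(j,n)$. Job $j$ engages server $n$ with nominal start $\tau$ and its first checkpoint.
- **Batch $(e,b)$**, for integers $e,b\ge0$. This requires an open period with remaining budget at least $b+\theta$. The vector $x$ is supported on jobs with $\mu_j\le\delta\theta$ and satisfies
$$\sum_j\mu_jx_j\le\delta\theta,\qquad\sum_n\Big[\Big((1+3\zeta)\sum_jf_jx_{jn}-e\Big)^++2\sum_ju_jx_{jn}+\frac{\theta'}\zeta\Big]\le b.\tag{1}$$

A batch advances the clock by $e$ and spends $b$ from the budget. Note that $\sum_jh_jx_j\le\delta$. Its outcomes are:

| Outcome | Probability | Effect |
|---|---|---|
| No long job | $1-\sum_jh_jx_j$ | None |
| $(j,n)$ is long | $(1-\delta)h_jx_{jn}$ | Job $j$ engages $n$ at the new clock time, with its first checkpoint above $\theta$. A further $\theta$ is spent. |
| Halt | $\delta\sum_jh_jx_j$ | Only waiting is allowed thereafter. |

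There are $D$ moves, divided equally among the phases. Phase $i$ begins with $\tau=t_i$ and no open period. The clock may not exceed $t_{i+1}$, and singles and batches must end before $t_{i+1}$.

For each history and admissible move, the allowed vectors form a polytope. The outcome probabilities are affine in $x$. Neither depends on the scenario.

A **strategy** chooses moves and vectors $x^1,\dots,x^D$ adaptively. Let $r^d$ be the vector of rewards at the clock time after move $d$, and define
$$\text{credit}=\sum_d\sum_jr_j^dx_j^d,\qquad\text{excess}=\sum_jw_j\Big(\sum_dx_j^d-1\Big)^+.$$
A strategy is **integral** if its vectors are integral and it uses each job at most once.

**Theorem 2.** *Every strategy can be executed online, with polynomial overhead, as a scheduling policy with expected reward at least $(1-3\epsilon)\,\mathbb E[\mathrm{credit}-\mathrm{excess}]$.*

**Theorem 3.** *For suitable polylogarithmic $\Lambda$ and $D$, depending only on $\epsilon,N,R,S$, some integral strategy has expected credit at least $V^\circ-8\epsilon\bar V$. It uses only jobs with positive credit, and each of its moves has total weight at most*
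$$B=2C(R+1)^2\bar V/\epsilon.$$

### 3.2. A Linear Program and Its Rounding

There are still exponentially many possible batches. We describe each one through random samples.

Given an integral strategy, draw $M+1$ independent samples $\pi_{d,0},\dots,\pi_{d,M}$ from move $d$. Each equals $(j,n)$ with probability $w_jx^d_{jn}/B$ and is blank otherwise. Sample 0 is held in reserve.

The variables of our program form a probability law $y$ on admissible sequences
$$(\text{move }d,\ \pi_{d,0},\dots,\pi_{d,M},\ \text{outcome }d)_{d\le D}.$$
In these sequences a move is recorded without its vector. Let $\mathcal F_d$ contain everything preceding outcome $d$, except the reserved samples. Let $\mathcal F$ contain everything except the reserved samples. Define
$$\hat x^d_{jn}=\frac B{w_j}\,\mathbb P(\pi_{d,0}=(j,n)\mid\mathcal F_d).$$
The feasible set $\mathcal Y$ is given by four constraints.

- **(L1)** The law is invariant under permuting the $M+1$ samples of any one move.
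- **(L2)** The vector $\hat x^d$ lies in the polytope of move $d$.
- **(L3)** Given $\mathcal F_d$, outcome $d$ has the law prescribed for $\hat x^d$.
- **(L4)** For each $j$, $\ \sum_d\mathbb P(\pi_{d,0}\text{ shows job }j\mid\mathcal F)\le w_j/B$.

These become linear after multiplication by the probabilities of the conditioning events. On every scenario, the strategy of Theorem 3 satisfies them, with $\hat x^d=\mathbb E[x^d\mid\mathcal F_d]$. Put
$$\mathrm{cr}(y)=\mathbb E_y\sum_{d,j}r^d_j\hat x^d_j,\qquad W(y)=\mathbb E_y\sum_{d,j}w_j\hat x^d_j.$$

**Theorem 4.** *Let $\eta=\epsilon/C$. For a suitable polylogarithmic $M$, every $y\in\mathcal Y$ can be rounded in quasi-polynomial time to a strategy with*
$$\mathbb E[\mathrm{credit}]=\mathrm{cr}(y),\qquad\mathbb E[\mathrm{excess}]\le\eta\,(W(y)+\bar V).$$
*The rounding of move $d$ uses only the law of the first $d$ moves under $y$.*

Write $y=(y_0,\dots,y_R)$, where $y_i$ is the marginal law through phase $i$. Only the objective depends on the scenario. A choice of $y$ is **adapted** if $y_i$ uses the scenario only through review $i$.

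**Proposition 3.** *A randomized quasi-polynomial-time algorithm makes an adapted choice of $y\in\mathcal Y$ that maximizes the expectation of $\mathrm{cr}(y)-\eta W(y)$ to within $\epsilon\bar V$.*

Our policy computes $y$ by Proposition 3, rounds it by Theorem 4, and executes the result by Theorem 2. When $R=0$, the first step is a single linear program.

## 4. Conclusion

With tabulated input, non-preemptive scheduling of jobs with decaying value can be approximated to any fixed accuracy in quasi-polynomial time, however variable the service times are. The same holds with polylogarithmically many reviews at which jobs arrive on schedule or deteriorate independently.

Our exponent $c(\epsilon)$ is doubly exponential in a power of $1/\epsilon$. We do not obtain a polynomial-time scheme, and we do not treat horizons written in binary, random arrivals, or correlated deterioration. The rounding argument uses only convex sets of allowed vectors and affine transition probabilities, so it may apply to other dynamic problems with single-use resources.

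## References

Argon, N. T., S. Ziya, R. Righter. 2008. Scheduling impatient jobs in a clearing system with insights on patient triage in mass casualty incidents. *Probab. Engrg. Inform. Sci.* 22.

Barak, B., P. Raghavendra, D. Steurer. 2011. Rounding semidefinite programming hierarchies via global correlation. *FOCS*.

Barak, Z., I. Talgam-Cohen. 2026. Stochastic knapsack: Semi-adaptivity gaps and improved approximation. arXiv:2602.24042.

Bhalgat, A. 2011. A $(2+\epsilon)$-approximation algorithm for the stochastic knapsack problem. Manuscript.

Bhalgat, A., A. Goel, S. Khanna. 2011. Improved approximation results for stochastic knapsack problems. *SODA*.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Chan, C. W., N. Bambos. 2009. Efficiency-loss of greedy schedules in non-preemptive processing of jobs with decaying value. arXiv:0907.3524.

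Dean, B. C., M. X. Goemans, J. Vondrák. 2008. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Math. Oper. Res.* 33.

Faenza, Y., D. Segev, L. Zhang. 2020. Approximation algorithms for the generalized incremental knapsack problem. arXiv:2009.07248.

Fu, H., J. Li, P. Xu. 2018. A PTAS for a class of stochastic dynamic programs. arXiv:1805.07742.

Guo, D., S. Shamai, S. Verdú. 2008. Mutual information and conditional mean estimation in Poisson channels. *IEEE Trans. Inform. Theory* 54.

Gupta, A., R. Krishnaswamy, M. Molinaro, R. Ravi. 2011. Approximation algorithms for correlated knapsacks and non-martingale bandits. arXiv:1102.3749.

Hochbaum, D. S., W. Maass. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32.

Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.

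Hwang, J. 2026. A QPTAS for stochastic scheduling of Bernoulli jobs. arXiv:2610.11481.

Li, J., W. Yuan. 2013. Stochastic combinatorial optimization via Poisson approximation. *STOC*. arXiv:1211.1149.

Ma, W. 2018. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Math. Oper. Res.* 43. arXiv:1306.1149.

Master, N., C. W. Chan, N. Bambos. 2016. Myopic policies for non-preemptive scheduling of jobs with decaying value. arXiv:1606.04136.

Raghavendra, P., N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Sacco, W. J., et al. 2005. Precise formulation and evidence-based application of resource-constrained triage. *Acad. Emergency Medicine* 12.

Segev, D. 2024. Near-optimal adaptive policies for serving stochastically departing customers. *Oper. Res.*

Swamy, C., D. B. Shmoys. 2012. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM J. Comput.* 41.

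Xu, Y., R. Ghuge, S. Perez-Salazar. 2024. Sequential selection with expirations. arXiv:2406.15691.

## Appendix A. Proofs of the Preliminary Results

### A.1. Proof of Proposition 1

Relax the problem by giving each job a randomized starting rule that observes only its own chain. Require only that the expected number of jobs in service be at most $N$ in each slot. In terms of the probabilities of starting at each time and in each state, this is a polynomial-size linear program. Every policy induces feasible probabilities, so its value $V^{LP}$ is at least $V^*$.

Let each job, independently with probability $1-p$, request a server according to its optimal rule. Grant a request if a server is free. Consider a request at time $t$, and count the other jobs that would be in service at $t$ if all requests were granted. This count is independent of the request. It is a sum of independent indicators with mean at most $(1-p)N$, and the request is granted whenever it is below $N$.

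For $p=1/2$, Markov's inequality gives $V^*\ge V^{LP}/4$. Take $\bar V=2V^{LP}$. For $p=\epsilon$, Chebyshev's inequality bounds the rejection probability by $1/(\epsilon^2N)$. ∎

### A.2. Proof of Proposition 2

Divide the positive rewards into classes $(\epsilon^{m+1},\epsilon^m]$. Delete the classes in a uniformly random residue modulo $1/\epsilon$. The remaining classes form bands $(a,a']$ with $a'/a\le C$, separated by factors $1/\epsilon$.

For each job and band, create a copy with an independent service time of the same law and reward
$$\min(r_j(t),a')\,\mathbf 1_{\{r_j(t)>a\}}.$$
Only bands containing a possible reward of the job are needed. A copy's weight is its reward at release. Since every reward is at most $V^*$, the weights of one job's copies sum to at most $V^*/(1-\epsilon)\le\bar V$.

An original policy can start the copy whose band contains the current reward, and simulate the job if that class was deleted. This retains a $1-\epsilon$ fraction in expectation. Conversely, start the original job when its first copy starts, and simulate later copies. The real reward is at least every reward collected by its copies, and hence at least $1-\epsilon$ times their sum.

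Next set $c_0=0$, and let $c_{m+1}$ be the least $c$ with $\mathbb P(\sigma_j>c)\le(1-\epsilon)\mathbb P(\sigma_j>c_m)$, continuing until the tail vanishes. Round $\sigma_j$ up to the next $c_m$, obtaining $\hat\sigma_j$. Property 2 holds, and a policy for $\hat\sigma$ can be executed by idling. Moreover,
$$(1-\epsilon)\mathbb P(\hat\sigma_j>u)\le\mathbb P(\sigma_j>u)\quad\text{for all }u.$$

Drop each job independently with probability $\epsilon$. The last inequality gives a coupling in which $\sigma_j\ge\hat\sigma_j$ whenever $j$ is kept. To imitate a policy for $\sigma$, simulate the dropped jobs. For a kept job, draw $\sigma_j$ conditionally when $\hat\sigma_j$ is observed, and idle for the difference. This retains a $1-\epsilon$ fraction of the reward. ∎

### A.3. Proof of Lemma 1

A policy may idle until $t_i$, so $\mathbb EU_i\le V^\circ\le\bar V$.

Let $U_i^{-j}$ be the value after deleting the jobs on chain $j$. Simulating those jobs shows that $U_i-U_i^{-j}$ is at most their expected contribution to $U_i$. Thus these differences lie in $[0,\bar V]$ and sum to at most $U_i$. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) gives
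$$\operatorname{Var}U_i\le\sum_j\mathbb E(U_i-U_i^{-j})^2\le\bar V^2.$$
Hence $\mathbb EU_i^2\le2\bar V^2$, and both claims follow. ∎

## Appendix B. Proof of Theorem 2

Fix the scenario.

**Selecting jobs.** At each move, scale each row $(x_{jn})_n$ down as little as necessary to obtain $x'$ with $\sum_dx'^d_j\le1$. The credit lost is at most the excess. Represent $x-x'$ by fresh dummy jobs with the same service time laws. They are selected independently, and they are simulated without using time or earning reward.

Give each real job an independent uniform number in $[0,1]$. Say that a job **fires** if it is selected in a batch and is long. Put $p_j=\prod(1-x'_jh_j)$, where the product is over past batches. At the current move, allocate previously unused subintervals of $[0,1]$ of lengths $p_jx'_{jn}$. Select $j$ for server $n$ if its number lies in the corresponding interval. The intervals fit because $\sum_dx'^d_j\le1$.

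A selected job that is not actually started receives a simulated service time. A single whose real job is not selected is simulated with a fresh service time.

By induction, $p_j$ is the probability that $j$ has not fired along the given sequence of moves. Conditioning on the history, including which jobs fired, imposes a separate condition on each job. The jobs therefore remain independent, and each unnamed job is selected for $n$ with conditional probability exactly $x'_{jn}$.

All batched jobs have $h_j\le1/\Lambda$, so $p_j\ge1-1/\Lambda$. Consequently, for any past batch in which $j$ did not fire,
$$\mathbb P(j\text{ was selected for }n,\ \sigma_j=s\mid\text{history})\le(1+\zeta)\,x_{jn}\,\mathbb P(\sigma_j=s).\tag{2}$$

In a batch, no job fires with probability at least $1-\sum h_jx_j$. The pair $(j,n)$, real or dummy, fires alone with probability at least $(1-\delta)h_jx_{jn}$. Accept these events with probabilities that make the bounds exact, and report a halt otherwise. This reproduces the batch process exactly.

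**Keeping time.** Real time is $\tau-\lambda$, where $\lambda\ge0$ is the **lead**. Outside periods $\lambda=0$. Opening a period sets $\lambda=g$, waiting preserves it, and closing uses it up by idling.

In a batch, each server runs its selected real jobs in a fixed order. It starts a job only if real time is at most $\tau+e-\theta$, and it stops once a job is seen to be long. Thus the batch ends by real time $\tau+e$. If it takes less than $e$, we idle for the difference. The lead stays nonnegative and falls by at most the **overrun**
$$\max_n\Big(\sum_{j\text{ selected for }n}\min(\sigma_j,\theta)-e\Big)^+.$$

Every query can be answered. A job engaged in the current period really started by $s-\lambda$, because the lead has not increased. Any other engaged job started by $s$. In both cases, the condition for a query ensures that at least $c$ real slots have elapsed. Simulated engagements are answered from their simulated service times.

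**Counting reward.** Let $X$ be a sum of independent variables in $[0,\theta']$ with mean $m$. Since $(z-a)^+\le z^2/(4a)$ and $\operatorname{Var}X\le\theta'm$,
$$\mathbb E(X-e)^+\le((1+\zeta)m-e)^++\theta'/\zeta.$$
Apply this to the service times at most $\theta'$, and bound the other terms by their means. By (1) and (2), the conditional expected overrun of a past batch is at most $b$, plus $\theta$ if it had a long outcome. For the current batch it is at most $b$.

These bounds remain valid for the other jobs when we also condition on selecting job $j$ now. The expected overrun accumulated in the period before its turn is therefore at most $\epsilon g$. It lacks time to start only if this overrun exceeds $g-\theta\ge g/2$, which has probability at most $2\epsilon$. An earlier job in its list is long with probability at most $\delta\le\epsilon$.

Thus a selected job starts with probability at least $1-3\epsilon$. It starts in the current phase and no later than the time at which it is credited. ∎

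Apply this construction to one integral move in phase $i$, preceded only by waiting and by opening its period. We obtain
$$\text{credit of an integral move in phase }i\ \le\ 2U_i.\tag{3}$$

## Appendix C. Proof of Theorem 3

The strategy simulates an optimal policy, called the **shadow**, on a separate time axis $t$. We may assume that the shadow is deterministic and never starts a job of zero reward.

To **skip** a start, the strategy draws its service time privately and makes no move. Starts of jobs that the strategy has already used are also simulated privately.

An engaged job runs in the shadow for the service time reported by the queries. Its **offset** is its shadow start time minus its nominal start time. The strategy queries each checkpoint when the shadow reaches it. Unless stated otherwise, probabilities below are conditional on the scenario.

### C.1. Getting Ahead of the Shadow

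The procedure $\mathrm{Follow}(\mathcal A,t_{\rm end},\beta)$ works with a set $\mathcal A$ of servers. All other servers are engaged and have no checkpoint before $t_{\rm end}$. It begins with $\ell=1$ and maintains, at the start of every iteration,
$$t-\tau=\beta+\ell-1,\qquad\text{every job engaged on }\mathcal A\text{ has offset at least }\beta+\ell-1.\tag{4}$$

While $t<t_{\rm end}$, it performs the following iteration.

1. Query the checkpoints at time $t$. Let $O$ be the set of jobs engaged on $\mathcal A$ with offset below $\beta+2\ell-1$. Let $t'$ be the earlier of $t_{\rm end}$ and the next checkpoint time of $O$. Toss a coin that shows heads with probability $\epsilon$.
2. **Tails.** Process $[t,\min(t+\ell,t_{\rm end}))$ as a **round**, described below.
3. **Heads.** Skip all starts in $[t,\min(t+\ell,t'))$, leaving $\tau$ fixed.
   - If $O$ is empty, double $\ell$.
   - Otherwise, if $t'$ has not been reached, call $\mathrm{Follow}(\mathcal A',t',\beta+2\ell-1)$, where $\mathcal A'$ omits the servers of $O$. Whether or not this call is needed, wait until $\tau=t'-(\beta+\ell-1)$.

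A checkpoint inside a skipped window belongs to a job with offset at least $\beta+2\ell-1$, so it can be queried without advancing $\tau$. The nested call satisfies (4) on entry. Every call returns with $\tau\le t_{\rm end}-\beta$ and with all offsets on $\mathcal A$ at least $\beta$. Hence the final wait is feasible and restores (4).

Phase $i$ is processed by $\mathrm{Follow}(\text{all servers},t_{i+1},0)$.

### C.2. Processing a Round

If $\ell<\ell_0$, make every start of an unused job a single. Use waits to keep $t-\tau$ constant.

Otherwise draw $k$ uniformly from $\{1,\dots,K\}$ and open the period $(\ell,k)$. Unused jobs with $\mu_j>\delta\theta$ become singles. The others are collected in batches as follows.

Run the shadow tentatively and list its starts of unused jobs. Give listed jobs service times conditioned to be at most $\theta$. Stop at the first of these events:

- the next listed job would make $\sum\mu_j$ exceed $\delta\theta$;
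- $\lfloor\delta\theta\rfloor$ slots have elapsed;
- an engaged job reaches a checkpoint, or the round ends.

Submit the list with its server assignments, with $e$ equal to the elapsed time and $b$ the least integer satisfying (1). For large $\Lambda$,
$$b\le2\delta\theta+N\theta'/\zeta+1\le\theta.$$

If no job is long, accept the tentative run. If $j$ is long, cut the run immediately after the start of $j$, discarding its tentative service time and all later draws. Later listed jobs remain used and keep their credit. If the budget is ever insufficient, skip the remaining starts of the round, while waiting and querying as usual.

Opening lowers $t-\tau$ by $g$. Each long outcome lowers it by at most $e\le\theta$, and the budget limits the sum of these decreases to $g$. At the end, close the period, replace $\ell$ by $\ell-2g$, and wait to restore (4).

All queries are admissible. Indeed, $t-\tau$ never increases in the round, and after opening it is at least $g$ below the offset of any previously engaged job. Also $t-\tau\ge\ell-1-2g\ge e$, so a batch is credited no later than the shadow time at which it begins. Every used job therefore has positive credit, at least as large as any reward the shadow obtains from it.

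**The coupling.** In the true law of the shadow, each listed job is independently long with probability $h_j$, and the tentative run is cut at the first long job. The probability of a cut at $j$ is at least $(1-\delta)h_j$. The probability of no cut is at least $1-\sum h_j$.

We may therefore analyze an *ideal run* with the true law, and mark it as halted with probability $\delta\sum h_j$ in each batch. The strategy agrees with this run until the first mark.

The ideal run can be generated by drawing all shadow service times in advance, and using auxiliary draws from the first long job of a list onward. Thus the shadow's trajectory is independent of the coins and the indices $k$.

### C.3. The Number of Iterations

Divide the iterations of one call into blocks of $N+1$. Suppose that all coins in a block show heads, and that whenever a checkpoint of $O$ is reached, a job of $O$ finishes. No job joins $O$ before a doubling, because nested calls give new jobs offset at least $\beta+2\ell-1$. The block then contains a doubling or the end of the call.

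By Proposition 2, a doubling or the end therefore has conditional probability at least $\epsilon^{N+1}\epsilon^N=q$ in each block. Count the end as one more doubling. A round lowers $\ln\ell$ by at most $4\kappa$, so the expected increase in $\ln\ell$ per block is at least
$$q\ln2-4\kappa(N+1)\ge q/4.$$

The counted value of $\ell$ never exceeds $4T$. Optional stopping bounds the expected number of iterations in a call, given any entry history, by $O(\log S)$. Each iteration makes at most one nested call, with fewer servers. The expected total over all calls and phases is thus at most
$$P=(R+1)\,O(\log S)^{N+1}.$$
This bound does not depend on $\Lambda$.

### C.4. The Budget and the Number of Moves

For every possible period, consider the three functions
$$\chi(\sigma)=\frac{\sigma\mathbf 1_{\{\sigma\le\theta'\}}}{\theta'},\qquad\frac{\min(\sigma,\theta)}\theta,\qquad\frac{\min(\sigma,\theta)\mathbf 1_{\{\sigma>\theta'\}}}\theta.$$
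Call the shadow **typical** if no job reaches more than $A$ checkpoints and
$$\sum_j\mathbb E\chi(\sigma_j)\le(1+\zeta)\sum_j\chi(\sigma_j)+A\tag{5}$$
for every such $\chi$, every server, and every time interval. The sums run over jobs started on that server in that interval.

Since $0\le\chi\le1$, the exponential of $\sum_j[(1-\exp(-\zeta))\mathbb E\chi(\sigma_j)-\zeta\chi(\sigma_j)]$ is a supermartingale in start order. Each inequality (5) therefore fails with probability at most $\exp(-\zeta A/2)$. A job exceeds $A$ checkpoints with probability at most $(1-\epsilon)^A$. Some $A=O(\log S)$, independent of $\Lambda$, makes the shadow typical except with probability $\epsilon/(J(R+1))$.

Choose $\Lambda$ to be a sufficiently large constant times $A^2+(R+1)P$.

Consider a round with an open period on a typical trajectory. By (5), its starts have total $\mu_j$ at most $5N\ell$. It therefore has $O(\ell/(\delta\theta))$ singles and batches ending by the first two stopping rules. It has at most $N(\ell/\theta+1)$ long outcomes. Including checkpoints, it has $O(A\gamma_k^{-3})$ moves.

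For the shadow's starts in this round, put
$$Y_k=\sum_j\min(\sigma_j,\gamma_k\ell)\,\mathbf 1_{\{\sigma_j>\gamma_{k+1}\ell\}}.$$
We bound the spending in three parts.

- In a batch with no long outcome, (5) gives $\sum_jf_jx_{jn}\le(1+\zeta)(e+\theta')+A\theta'$. The terms of (1) other than those involving $u_j$ thus cost at most $5N\zeta e+O(A\theta')$.
- The terms involving $u_j$ in all such batches total at most $4Y_k+2NA\theta$, again by (5).
- A batch with a long outcome spends at most $2\theta$ and contributes at least $\theta$ to $Y_k$.

Allowing a further $2\theta$ for the next batch, the budget required is at most
$$5N\zeta\ell+6Y_k+O(A^2\gamma_k\ell)\le7N\zeta\ell+6Y_k=\epsilon\kappa\ell/4+6Y_k.$$
The available budget is at least $\epsilon\kappa\ell/2$. It suffices unless $Y_k>\epsilon\kappa\ell/24$.

The thresholds $\gamma_k\ell$ decrease at least geometrically, so a job contributes at most $3\min(\sigma_j,\gamma_1\ell)$ to $\sum_kY_k$. Hence $\sum_kY_k\le6N\ell$. By the choice of $K$, the budget fails for at most an $\epsilon$ fraction of the indices $k$.

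Rounds with $\ell<\ell_0$ have $O(\ell_0)$ moves. On a typical trajectory, each engaged job causes at most $A$ queries, including those in skipped windows. We can therefore choose a polylogarithmic $D$ that suffices in every phase whenever the shadow is typical and there are at most $P(R+1)/\epsilon$ iterations. The move limit is exceeded with probability at most $2\epsilon/(R+1)$.

### C.5. The Lost Reward

The strategy stops at a halt, at the move limit, or on entering a phase with $U_i>(R+1)^2\bar V/\epsilon$. By (3), every move it makes has weight at most $B$. There are four losses.

*Skipped starts.* Fix a typical trajectory and a start time. At most one coin has a window $[t,\min(t+\ell,t'))$ containing that time, since either result of the coin carries the shadow past it. The start is skipped by heads with probability at most $\epsilon$. It is skipped for lack of budget with probability at most $\epsilon$. The expected loss is at most $2\epsilon\bar V$.

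*Atypical trajectories.* The total reward never exceeds $J\bar V$, so these cost at most $\epsilon\bar V$.

*Halts and the move limit.* The probability of a halt in a batch is at most $2\delta$ times the probability of a cut. A round has at most $2N/\gamma_k$ cuts. The total halting probability is thus at most $4NP/\Lambda\le\epsilon/(R+1)$. After either kind of stop, the shadow's conditional remaining reward is at most $U$. Averaging over scenarios, the loss is at most $3\epsilon\,\mathbb EU/(R+1)\le3\epsilon\bar V$.

*Phases of large value.* By Lemma 1, the loss is at most
$$\mathbb E\big[U\mathbf 1_{\{U>(R+1)^2\bar V/\epsilon\}}\big]\le2\epsilon\bar V.$$

The losses sum to $8\epsilon\bar V$. ∎

## Appendix D. Proof of Theorem 4

Constraint (L4) bounds a job's estimated use in hindsight, whereas a strategy must act on current estimates. We show that the two are close when a suitable number of noisy samples is revealed. New symbols in this appendix are local to it.

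### D.1. The Rounding

Write $W=W(y)$ and $\eta_0=\eta/11$. Let $\Gamma$ be a polynomial bound on the number of moves and on the number of outcomes at any history. Set
$$H=2D\ln\Gamma,\qquad\alpha=\frac1{2J},\qquad L=1+\ln(1+2D),$$
$$m_0=\Big\lceil\frac{HB}{\alpha\bar V}\Big\rceil,\qquad m_1=2m_0\lceil \exp(L/\eta_0^2)\rceil,\qquad M=\lceil\alpha m_1/\eta_0\rceil,\qquad Z=M/\alpha.$$
Since $\exp(L/\eta_0^2)=D^{O(1)}$, the number $M$ is polylogarithmic.

Extend the law $y$ as follows. At each move, place samples $1,\dots,M$ in distinct, uniformly random cells of an array of $Z$ cells. Put
$$\nu_j=\frac{\alpha w_j}{BD},\qquad\rho=1-\sum_j\nu_j\ge\frac12.$$
Independently, each cell displays job $j$ as noise with probability $\nu_j$. With the remaining probability $\rho$, it displays the job in its sample, or a blank if it has none. Let $Q$ be the display law of an empty cell.

Choose $m\in\{m_0,\dots,m_1-1\}$ with probability proportional to $1/(m+1)$. The **transcript** $\mathcal G$ consists of the moves, the outcomes, and the first $m$ displays at each move. Let $\mathcal G_d$ be the part preceding outcome $d$.

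The strategy draws move $d$ and its displays from their conditional law given the transcript so far. It plays
$$\bar x^d=\mathbb E[\hat x^d\mid\mathcal G_d].$$
This vector is allowed by (L2) and convexity. By (L3), it produces exactly the conditional outcome law prescribed by $y$. The transcript therefore has the intended law, and the expected credit is $\mathrm{cr}(y)$.

The conditional probabilities involve only the first $d$ moves. They can be computed by summing over the support of $y$ and the at most $Z^{MD}$ placements, which takes quasi-polynomial time.

### D.2. What Another Cell Would Show

Fix $m\le m_1$. If $k_d$ of the first $m$ cells at move $d$ hold samples, put $\alpha_d=(M-k_d)/(Z-m)$. This variable is independent of the samples. Since $m/Z\le\eta_0$ and $\mathbb Ek_d=\alpha m$,
$$\mathbb E\alpha_d=\alpha,\qquad\frac{\alpha_d}\alpha\le\frac1{1-\eta_0},\qquad\mathbb E\Big|\frac{\alpha_d}\alpha-1\Big|\le4\eta_0.\tag{6}$$
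Define current and hindsight estimates
$$a_j^d=\frac B{w_j}\mathbb E\Big[\frac{\alpha_d}\alpha\mathbf 1_{\{\pi_{d,0}\text{ shows }j\}}\Bigm|\mathcal G_d\Big],\qquad z_j^d=\frac B{w_j}\mathbb E\Big[\frac{\alpha_d}\alpha\mathbf 1_{\{\pi_{d,0}\text{ shows }j\}}\Bigm|\mathcal G\Big].$$
Write $a_j=\sum_da_j^d$ and $z_j=\sum_dz_j^d$. Then (6) and (L4) give
$$\mathbb E\sum_jw_ja_j=\mathbb E\sum_jw_jz_j=W,\qquad z_j\le\frac1{1-\eta_0},\qquad\mathbb E\sum_{j,d}w_j|a_j^d-\bar x_j^d|\le4\eta_0W.\tag{7}$$

Let $p^d$ and $\tilde p^d$ be the laws of display $m+1$ at move $d$, given $\mathcal G_d$ and $\mathcal G$ respectively. Condition additionally on which sample indices occupy the revealed cells. Cell $m+1$ then holds an unrevealed sample with probability $\alpha_d$. By (L1), that sample has the same conditional law as the reserved one. Hence
$$p_j^d=\frac{\alpha w_j}B\Big(\frac1D+\rho a_j^d\Big),\qquad\tilde p_j^d=\frac{\alpha w_j}B\Big(\frac1D+\rho z_j^d\Big).\tag{8}$$

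### D.3. Hindsight Adds Little Information

Let $\mathrm{KL}$ denote relative entropy, and define
$$\phi(m)=\sum_d\mathbb E\,\mathrm{KL}(p^d\|Q),\qquad\psi(m)=\sum_d\mathbb E\,\mathrm{KL}(\tilde p^d\|Q).$$
Since $p^d=\mathbb E[\tilde p^d\mid\mathcal G_d]$,
$$\psi(m)-\phi(m)=\sum_d\mathbb E\,\mathrm{KL}(\tilde p^d\|p^d)\ge0.\tag{9}$$

The noise keeps $\psi$ small. By (8), $\tilde p_j^d/\nu_j=1+\rho Dz_j^d\le1+2D$. The blank contributes a nonpositive term to $\mathrm{KL}(\tilde p^d\|Q)$. Using $(1+u)\ln(1+u)\le u(1+\ln(1+u))$ and (7), we obtain
$$\psi(m)\le\alpha LW/B.\tag{10}$$

Let $\Phi(m)\ge0$ be the relative entropy of the whole transcript with respect to independent uniform moves and outcomes, and independent displays of law $Q$. We apply the chain rule in two orders.

First reveal the transcript chronologically. Moves and outcomes contribute at most $H$. Each display at move $d$ is conditioned on part of $\mathcal G_d$. By symmetry of the cells and convexity of relative entropy, it contributes at most $\mathbb E\,\mathrm{KL}(p^d\|Q)$. Thus
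$$\Phi(m)\le H+m\phi(m).\tag{11}$$

Next reveal $\mathcal G$, followed by display $m+1$ of every move. Each new display is conditioned on at least $\mathcal G$. Convexity gives
$$\Phi(m+1)-\Phi(m)\ge\psi(m).\tag{12}$$

Together, (11) and (12) imply
$$\frac{\psi(m)-\phi(m)}{m+1}\le\frac{\Phi(m+1)}{m+1}-\frac{\Phi(m)}m+\frac H{m(m+1)}.$$
Sum from $m_0$ to $m_1-1$. By (9)–(11), the right side sums to at most
$$\phi(m_1)+H/m_0\le\alpha L(W+\bar V)/B.$$
The weights $1/(m+1)$ sum to at least $\ln(m_1/(2m_0))\ge L/\eta_0^2$. For our random $m$, therefore,
$$\mathbb E[\psi(m)-\phi(m)]\le\eta_0^2\,\alpha(W+\bar V)/B.\tag{13}$$

### D.4. Bounding the Excess

Use $\mathrm{KL}(\tilde p\|p)\ge\sum_j(\sqrt{\tilde p_j}-\sqrt{p_j})^2$ in (9). Substitute (8), and apply the reverse triangle inequality in $\mathbb R^D$ for each job. Then (13) gives
$$\mathbb E\sum_jw_j\big(\sqrt{1+\rho a_j}-\sqrt{1+\rho z_j}\big)^2\le\eta_0^2(W+\bar V).$$
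When $a_j>\max(1,z_j)$, the bound $\rho\ge1/2$ yields
$$a_j-z_j\le6\sqrt{a_j}\,\big(\sqrt{1+\rho a_j}-\sqrt{1+\rho z_j}\big).$$
Also $(z_j-1)^+\le\eta_0z_j$ by (7). The Cauchy–Schwarz inequality now gives
$$\mathbb E\sum_jw_j(a_j-1)^+\le6\eta_0(W+\bar V)+\eta_0W.$$
Replacing $a^d$ by $\bar x^d$ adds at most $4\eta_0W$, again by (7). The expected excess is at most $11\eta_0(W+\bar V)=\eta(W+\bar V)$. ∎

## Appendix E. Proofs of Proposition 3, Theorem 1, and Corollary 1

### E.1. Proof of Proposition 3

Let $I\ge2^{R}S$ be a sufficiently large quasi-polynomial bound on the encoding length of the program. Call a prefix of $y$ *extendable* if it extends to a point of $\mathcal Y$. For an extendable prefix and states $\xi$ at review $i$, let $G_i(y_{<i},\xi)$ be the optimal expected objective from phases $i,\dots,R$. Then $|G_i|\le DB$.

Hoffman's (1952) bound says that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. For rational data, Cramer's rule bounds that constant by an exponential of a polynomial in the encoding length. Thus, if $y\in\mathcal Y$ and $y'_{<i}$ is extendable, some extension of $y'_{<i}$ lies within $2^{\mathrm{poly}(I)}\|y_{<i}-y'_{<i}\|$ of $y$. Applying this once per phase shows that $G_i$ is Lipschitz in the prefix, with constant $2^{\mathrm{poly}(I)}$.

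Put $\epsilon'=\epsilon\bar V/(4(R+1)^2)$. Apply Hoeffding's inequality on a net of $2^{\mathrm{poly}(I)}$ extendable prefixes. It follows that $\mathrm{poly}(I)$ samples of the next states estimate the conditional mean of $G_{i+1}$ uniformly within $\epsilon'$, except with probability $2^{-I}$.

At each review, sample a tree of future states with that many children per node. Solve the linear program on this tree with the existing prefix fixed, and keep its choice of $y_i$. The new prefix is extendable, and the tree has quasi-polynomial size $I^{O(R)}$.

If the estimate holds at every node, backward induction shows that the tree's continuation values are uniformly within $R\epsilon'$ of the true ones. Each review then loses at most $2R\epsilon'$, for a total of at most $\epsilon\bar V/2$. Failed estimates have total probability at most $I^{O(R)}2^{-I}$ and cost less than another $\epsilon\bar V/2$. ∎

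### E.2. Proof of Theorem 1

If $N\ge\epsilon^{-3}$, use Proposition 1. Otherwise normalize the instance.

Sampling from the strategy of Theorem 3 gives an adapted choice of $y\in\mathcal Y$. It uses only jobs with positive credit, so $\eta W(y)\le\epsilon\,\mathrm{cr}(y)$. Proposition 3 therefore finds an adapted $y$ with
$$\mathbb E[\mathrm{cr}(y)-\eta W(y)]\ge V^\circ-10\epsilon\bar V.$$

Condition on the scenario and on the samples used in Proposition 3. Then $y$ is a fixed feasible law, independent of the service times, so Theorems 4 and 2 apply. The resulting policy is non-anticipating, because its decisions in phase $i$ need only $y_i$. Its expected reward is at least $(1-3\epsilon)(V^\circ-11\epsilon\bar V)$.

By Proposition 2 and $\bar V\le8V^*$, it earns at least $(1-c_0\epsilon)V^*$ in the original instance, for an absolute constant $c_0$. Rescale $\epsilon$. Since $D$ and $M$ are polylogarithmic, all steps take quasi-polynomial time. ∎

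### E.3. Proof of Corollary 1

Put $\bar H=\ln(J/\epsilon)$, and set $r_j(t)=0$ whenever $H_j(t)>\bar H$. A job survives to such a time with probability at most $\epsilon/J$, so this loses at most $\epsilon V^*$. Policies may ignore the job from then on.

Put $u=\epsilon/(k\bar H)$ and choose reviews $t_{i+1}=\lfloor(1+u)t_i\rfloor+1$. There are $O(k\log^2S)$ of them. For $t$ in phase $i$ with $H_j(t)\le\bar H$, the growth condition gives
$$H_j(t)-H_j(t_i)\le ku\bar H=\epsilon.\tag{14}$$

Consider the instance of Section 2.1 whose reward in phase $i$ is $r_j(t)\mathbf 1_{\{\tau_j>t_i\}}$. Any policy for it retains an $\exp(-\epsilon)$ fraction of its reward under continuous deaths. Indeed, it can simulate a job that has died since the last review, and (14) bounds the chance of that event.

For the converse, write $\{\tau_j>t\}=\{E_j>H_j(t)\}$ with $E_j$ standard exponential. With probability $\exp(-\epsilon)$, put $E_j'=E_j+\epsilon$. Otherwise draw $E'_j$ independently from the exponential law conditioned to be at most $\epsilon$. Then $E'_j$ is also standard exponential.

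A policy that observes only reviews can simulate continuous observation of the lifetimes defined by $E'$. In the first case, a job alive at the last review is still alive in the simulation, by (14). Once its death is observed, $E_j$ can be drawn from its conditional law. In the second case, $E_j'$ is known from the outset.

Run the optimal continuously observing policy on this simulation. When it starts $j$ at time $t$, it knows only that $E_j'>H_j(t)$. Given this event, $E_j>H_j(t)$ has probability at least $\exp(-\epsilon)$. The review model thus retains an $\exp(-\epsilon)$ fraction of the optimum. Theorem 1 completes the proof, after rescaling $\epsilon$. ∎
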